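# Deterministic Attacks and the Adversarial Bayes Error: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob (2020) bounds the adversarial error of every classifier by the ordinary Bayes error of attacked data, and asserts that deterministic attacks give the best such bound when the classes have densities. We determine exactly when this is true. (1) On any Polish space, and for a broad class of attack models, we characterize the reference measures, atoms allowed, for which the assertion holds. A second criterion, for general closed attack models, says when every randomized attack can be simulated by deterministic ones. It applies to any number of classes and any bounded loss. (2) For distance-based attacks, the assertion holds for every non-atomic reference measure outside a countable set of budgets. It holds at every budget for full-support Gaussian measures on any separable Banach space. For $\ell_1$ and $\ell_\infty$ attacks we also give a necessary and sufficient condition for optimal deterministic attacks to exist.

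## 1 Introduction

### 1.1 Context

One way to certify that no classifier is robust is to exhibit a single attack after which the classes overlap. Dohmatob (2020, Section 3.3) formalizes this on metric spaces with measurable midpoints:

$$\mathsf{TV}_\varepsilon=\widetilde{\mathsf{TV}}_\varepsilon\le\widetilde{\widetilde{\mathsf{TV}}}_\varepsilon. \tag{1}$$

The first term is the least value of $\mathbb P(d(X_1,X_2)>\varepsilon)$ over couplings of the two class-conditional laws. The second is the least total variation between the classes after randomized attacks of size $\varepsilon/2$. The third is the corresponding infimum over deterministic attacks.

That theorem also asserts equality when both classes have densities with respect to a Borel measure on the feature space. The measure is left unspecified, and the proof appeals to optimal maps for the distance $W_\infty$. Such maps need not exist. In fact, equality can fail for a non-atomic reference measure of full support in the plane (Example 1). We characterize the reference measures for which it holds.

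### 1.2 Overview of related works

**Classifier-independent bounds.** The transport formula for the adversarial Bayes error is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Pydi and Jog (2022) treat unequal priors and prove minimax theorems in which the attacker chooses distributions in $W_\infty$ balls. This allows a separate random perturbation of each input. They also show that maps suffice against a *fixed* classifier. Here the maps must be chosen before the classifier. Frank and Niles-Weed (2024) and García Trillos et al. (2023) extend the randomized theory to surrogate losses and to several classes.

**Transport by maps.** Pratelli (2007) shows that maps and plans give the same value for continuous costs and non-atomic sources. A hard budget constraint falls outside that result. For sources with a Lebesgue density in finite dimension, constrained maps were obtained by Champion et al. (2008) for Euclidean balls and by Jimenez and Santambrogio (2012) for a class of convex sets containing all polytopes. The theorem of Bianchini and Bardelloni (2014) for convex costs covers every norm. Jylhä (2015) weakens the assumption on the source for a class of costs. To our knowledge, these sufficient conditions are the best previous justification of equality in (1).

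**Borrowed ideas.** Our rounding step adapts the approximate purification idea of Aumann et al. (1983). The first half of Lemma 2 is in the spirit of Mokobodzki's (1978) work on sets with countable sections. The porosity argument in Proposition 2 is classical and is used in Euclidean space by Pydi and Jog (2022). The secondary quadratic cost in Theorem 4 is that of Jimenez and Santambrogio (2012).

### 1.3 Summary of main contributions

- In Section 3.2 we give a necessary and sufficient condition on a reference measure for equality in (1) to hold for all problems it dominates (Theorem 1). Unequal priors and non-metric attacks are allowed.
- In Section 3.3 we characterize when deterministic attacks approximate all randomized attacks in total variation (Theorem 2).
- In Section 4 we apply these criteria to distance-based attacks, including singular and infinite-dimensional data (Theorem 3). We also settle attainment for $\ell_1$ and $\ell_\infty$ attacks (Theorem 4).

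## 2 Preliminaries

### 2.1 Classification framework

The feature space $\mathcal X$ is Polish, with metric $d$. Measures are positive, finite and Borel. We write $|\mu|$ for total mass, $\mu\wedge\nu$ for the minimum of two measures, and $\|\mu-\nu\|_{\rm v}=|\mu|+|\nu|-2|\mu\wedge\nu|$ for the variation norm. The marginals of a measure $\sigma$ on a product are $\sigma_1$ and $\sigma_2$.

A *problem* is a pair $P=(P^1,P^2)$, where $P^k=\mathbb P(X\in\cdot\,,Y=k)$. It is *balanced* if $|P^1|=|P^2|$. Its ordinary Bayes error is $|P^1\wedge P^2|$.

A *reference measure* $\lambda$ may be $\sigma$-finite. Domination by $\lambda$ depends only on its null sets, so we replace it by an equivalent finite measure. Its non-atomic part is $\lambda_c$.

### 2.2 Models of adversarial attack

An *attack model* is a closed set $\Omega\subseteq\mathcal X^2$ containing the diagonal. For a relation $S$, put $S(x)=\{z:(x,z)\in S\}$, $S^{-1}(z)=\{x:(x,z)\in S\}$ and $S(E)=\bigcup_{x\in E}S(x)$. If $S$ is closed and $E$ is compact, then $S(E)$ is closed.

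A *deterministic attack* is a Borel map $a$ with $a(x)\in\Omega(x)$ for all $x$. Its output on a measure $\mu$ is $a_\#\mu$. A *randomized attack* on $\mu$ is a measure $\gamma$ concentrated on $\Omega$ with $\gamma_1=\mu$. Its output is $\gamma_2$. Define

$$\mathsf{det}_\Omega(P)=\sup_{a_1,a_2}\,|a_{1\#}P^1\wedge a_{2\#}P^2|,$$

and let $\mathsf{ran}_\Omega(P)$ be the same supremum over outputs of randomized attacks. The adversarial Bayes error is

$$\mathsf{err}^*_\Omega(P)=\inf_h\sum_{k=1}^2P^k\big(\{x: h(z)\ne k\text{ for some }z\in\Omega(x)\}\big),$$

where $h$ ranges over Borel classifiers. The sets involved are analytic, hence universally measurable.

Two points *conflict* if they can be moved to the same place. This defines the symmetric relation

$$R=\{(x,y):\Omega(x)\cap\Omega(y)\neq\emptyset\}.$$

**Condition 1 (Regular attack model).** The relation $R$ is closed and contains a neighbourhood of the diagonal.

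Let $D_t=\{(x,y):d(x,y)\le t\}$. For $\varepsilon>0$, the model $\Omega=D_{\varepsilon/2}$ is regular if closed balls are compact. It is also regular if $\mathcal X$ has midpoints, since then $R=D_\varepsilon$.

## 3 Optimal transport characterization of deterministic attacks

### 3.1 Randomized attacks as transport plans

Let $\Pi_\le(\mu,\nu)$ be the set of measures $\sigma$ on $\mathcal X^2$ with $\sigma_1\le\mu$ and $\sigma_2\le\nu$. For Borel $S\subseteq\mathcal X^2$, put

$$m(S)=m_{\mu,\nu}(S)=\sup\{\sigma(S):\sigma\in\Pi_\le(\mu,\nu)\}.$$

This set function is monotone and subadditive. The set $\Pi_\le(\mu,\nu)$ is weakly compact. By the portmanteau theorem, the supremum is attained for closed $S$, and

$$m(S_n)\downarrow m\Big(\bigcap_nS_n\Big)\quad\text{for decreasing closed sets }S_n. \tag{2}$$

Kellerer's (1984) duality theorem states that, for every Borel $S$,

$$m(S)=\inf\{\mu(A)+\nu(B): A,B\text{ Borel},\ S\subseteq(A\times\mathcal X)\cup(\mathcal X\times B)\}. \tag{3}$$

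The usual statement concerns full couplings. It gives (3) after adding an isolated point to each factor, with masses $|\nu|$ and $|\mu|$ respectively. Taking upper limits of covers with summable masses, we see that $m(S)=0$ if and only if $S$ has such a cover with $\mu(A)=\nu(B)=0$.

The next result is essentially known (Bhagoji et al., 2019; Pydi and Jog, 2022).

**Proposition 1.** *If $R$ is closed, then*

$$\mathsf{det}_\Omega(P)\le\mathsf{ran}_\Omega(P)=\mathsf{err}^*_\Omega(P)=m_{P^1,P^2}(R),$$

*and the supremum defining $\mathsf{ran}_\Omega(P)$ is attained.*

*Proof.* The adversarial error of a classifier is at least its error on any attacked data. Hence $\mathsf{det}\le\mathsf{ran}\le\mathsf{err}^*$.

Take a cover $(A,B)$ of $R$ as in (3), and compact sets $E\subseteq A^c$, $F\subseteq B^c$. Then $\Omega(E)\cap\Omega(F)=\emptyset$. Predicting $1$ exactly on $\Omega(E)$ has adversarial error at most $P^1(E^c)+P^2(F^c)$. By inner regularity, $\mathsf{err}^*\le m(R)$.

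Finally, take $\sigma$ on $R$ attaining $m(R)$. Move both members of each matched pair to a measurably selected point of $\Omega(x)\cap\Omega(y)$, and leave the remaining mass in place. The outputs overlap in mass at least $m(R)$. ∎

For balanced problems and $\Omega=D_{\varepsilon/2}$ on a space with midpoints, we have $m(R)=\frac12(1-\mathsf{TV}_\varepsilon)$ and $\mathsf{det}_\Omega=\frac12(1-\widetilde{\widetilde{\mathsf{TV}}}_\varepsilon)$. So equality in (1) means $\mathsf{det}_\Omega=\mathsf{err}^*_\Omega$.

### 3.2 The exact criterion

**Definition 1 (Pins).** Let $S$ be a closed relation. A *pin* for $(S,\mu,\nu)$ is a pair of compact sets $(E,F)$ such that

- $S^{-1}(y)\cap E$ has at most one point for every $y\in F$, and
- $m_{\mu,\nu}(S\cap(E\times F))>0$.

Thus positive mass can be matched between $E$ and $F$, but no point of $F$ has a choice of partner. By (3), a pin for $(S,\mu',\nu')$ is a pin for $(S,\mu,\nu)$ whenever $\mu'\ll\mu$ and $\nu'\ll\nu$.

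**Definition 2 (Clusters).** A *cluster* is a nonempty finite set of atoms of $\lambda$ that induces a connected subgraph of $R$.

The following is our main result. All theorems are proved in the appendix.

**Theorem 1 (When deterministic attacks suffice).** *Let $\Omega$ be a regular attack model and $\lambda$ any reference measure. Then*

$$\mathsf{det}_\Omega(P)=\mathsf{err}^*_\Omega(P)\quad\text{for all problems with }P^1,P^2\ll\lambda$$

*if and only if both of the following hold:*

*(a) $(R,\lambda_c,\lambda_c)$ has no pin;*

*(b) every cluster $A$ satisfies $\inf_{z\in\mathcal X}\lambda\big(R(A)\setminus\Omega^{-1}(z)\big)=0$.*

*The conditions are already necessary for balanced problems. If (a) fails, some balanced problem dominated by $\lambda$ has $\mathsf{err}^*_\Omega=1/2$ and $\mathsf{det}_\Omega\le3/8$. Sufficiency requires only that $R$ be closed.*

Condition (b) says that nearly everything in conflict with a cluster can be moved to one point. It is vacuous when $\lambda$ is non-atomic.

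**Example 1.** In the Euclidean plane, let $\Omega=D_{\varepsilon/2}$. Let $\lambda$ be area plus length on the lines $x_1=0$ and $x_1=\varepsilon$. The segments $\{0\}\times[0,1]$ and $\{\varepsilon\}\times[0,1]$ form a pin. So there are class-conditional laws with $\lambda$-densities for which $\mathsf{TV}_\varepsilon=0$ and $\widetilde{\widetilde{\mathsf{TV}}}_\varepsilon\ge1/4$. With countably many lines, a single $\lambda$ fails at every budget in a prescribed countable set.

### 3.3 Simulating every randomized attack

**Definition 3 (Exposed sets).** A compact set $E$ is *exposed* if for every $x\in E$ there is $z$ with $\Omega^{-1}(z)\cap E=\{x\}$.

**Theorem 2 (Universal simulation).** *Let $\Omega$ be any attack model in which each $\Omega(x)$ has at least two points. The following are equivalent.*

*(i) $\lambda$ vanishes on exposed sets.*

*(ii) For every $\mu\ll\lambda$, every output $Q$ of a randomized attack on $\mu$, and every $\delta>0$, some deterministic attack satisfies $\|a_\#\mu-Q\|_{\rm v}<\delta$.*

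**Corollary 1 (Several classes, general losses).** *Assume (i), and consider finitely many classes dominated by $\lambda$. For every bounded measurable loss, the supremum of the Bayes risk of the attacked data is the same over deterministic and over randomized attacks.*

*Proof.* The Bayes risk $\inf_h\sum_k\int \ell(h(z),k)\,dQ^k(z)$ is Lipschitz in each $Q^k$ for $\|\cdot\|_{\rm v}$. Apply (ii) to each class. ∎

The criteria of Theorems 1 and 2 differ. Length on one line of the Euclidean plane has no pin, although it charges exposed sets.

## 4 Consequences for distance-based attacks

In this section $(\mathcal X,d)$ is complete and separable, has midpoints, and is therefore geodesic. Unless stated otherwise, $\Omega=D_{\varepsilon/2}$ with $\varepsilon>0$.

### 4.1 General metric spaces

A *parallel surface* is a set $\{x:d(x,F)=t\}$ with $F$ compact and nonempty and $t>0$.

**Theorem 3.** *Let $\lambda$ be non-atomic.*

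1. *There is a countable set of budgets, depending only on $\lambda$, outside which $\mathsf{det}_\Omega(P)=\mathsf{err}^*_\Omega(P)$ for all $P^1,P^2\ll\lambda$.*
2. *Suppose $\lambda$ vanishes on parallel surfaces. Then $\mathsf{det}_\Omega(P)=\mathsf{err}^*_\Omega(P)$ for every budget, every $P^1\ll\lambda$ and every non-atomic $P^2$. Moreover, $\lambda$ vanishes on exposed sets.*
3. *In a strictly convex separable Banach space, the equalities in part 2 hold only if $\lambda$ vanishes on parallel surfaces.*

By Example 1, "countable" cannot be improved in part 1. In part 2, only one class needs a density.

### 4.2 Case study: doubling measures and separable Banach spaces

In a Banach space, call $\lambda$ *diffuse along* $u\neq0$ if it vanishes on every compact set that meets each line parallel to $u$ at most once. For a coordinate vector of $\mathbb R^N$, this means that the coordinate has a non-atomic conditional law given the others.

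**Lemma 1.** *Let $\lambda$ be diffuse along each vector of a countable set $U$, and let $B$ be Borel. Suppose there are $u\in U$ and $s_0>0$ such that $x+su\notin B$ for all $x\in B$ and $0<s\le s_0$. Then $\lambda(B)=0$. If $B$ is closed, $u$ and $s_0$ may depend on $x$.*

*Proof.* A compact subset of $B$ of diameter at most $s_0\|u\|$ meets each line parallel to $u$ at most once. Inner regularity gives the first claim. For closed $B$, apply it to the countably many Borel sets $B\setminus\bigcup_{k\ge n}(B-[1/k,1/n]u)$, which cover $B$. ∎

A measure is *locally doubling* if every point has a neighbourhood and a constant $c$ such that $0<\lambda(B(x,2\rho))\le c\,\lambda(B(x,\rho))<\infty$ for all $x$ in the neighbourhood and all $\rho$ below a fixed threshold.

**Proposition 2.** *The following measures vanish on parallel surfaces:*

- *locally doubling measures, such as the volume of a complete Riemannian manifold;*
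- *measures on a separable Banach space that are diffuse along a dense set of vectors, such as Gaussian measures of full support.*

*Proof.* Let $\Sigma=\{d(\cdot,F)=t\}$. Take $x\in\Sigma$ and a nearest point $y\in F$.

For $\rho<t$, let $x_\rho$ lie at distance $\rho$ from $x$ on a geodesic to $y$. The open ball $B(x_\rho,\rho)$ misses $\Sigma$, and $B(x_\rho,\rho)\subseteq B(x,2\rho)\subseteq B(x_\rho,4\rho)$. For a locally doubling measure, $x$ is therefore not a density point of $\Sigma$. The Lebesgue density theorem (Heinonen et al., 2015, §3.4) shows that $\Sigma$ is null.

In the Banach case, let $U$ be a countable dense set of vectors along which $\lambda$ is diffuse. Choose $u\in U$ with $\|x+u-y\|<t$. Then $x+su\notin\Sigma$ for $0<s\le1$, and Lemma 1 applies.

A Gaussian measure of full support has a dense Cameron–Martin space, and translations by its elements preserve null sets (Bogachev, 1998). Let $u\ne0$ belong to that space. A compact set meeting each line parallel to $u$ at most once has uncountably many disjoint translates along $u$, so it is null. ∎

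### 4.3 Case study: $\ell_\infty$, $\ell_1$ and pixel attacks

**Proposition 3.** *On $\mathbb R^N$, condition (i) of Theorem 2 holds for $\ell_\infty$ attacks if $\lambda$ is diffuse along one coordinate vector. It holds for attacks that change at most $k\ge1$ coordinates arbitrarily if $\lambda$ is diffuse along all coordinate vectors.*

*Proof.* Let $E$ be exposed and $\Omega^{-1}(z)\cap E=\{x\}$. For $\ell_\infty$ attacks, the cube $\Omega^{-1}(z)$ contains a segment from $x$ in one of the directions $\pm e_i$, for every $i$. For pixel attacks, $\Omega^{-1}(z)$ contains $x+\mathbb Re_i$ for some $i$. Apply Lemma 1. ∎

Attaining the optimum requires more. Let $U_\infty=\{\pm e_i\}$ and $U_1=\{\pm e_i\pm e_j:i\ne j\}$. These are the edge directions of the two unit balls.

**Theorem 4 (Existence of optimal deterministic attacks).** *Consider $\ell_p$ attacks on $\mathbb R^N$, with $N\ge2$, $p\in\{1,\infty\}$ and any fixed $\varepsilon>0$. The following are equivalent.*

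*(i) $\lambda$ is diffuse along every vector of $U_p$.*

*(ii) Every output of a randomized attack on a measure $\mu\ll\lambda$ is the output of a deterministic attack on $\mu$.*

*(iii) For every problem with $P^1\ll\lambda$, some pair of attacks attaining $\mathsf{ran}_\Omega(P)$ is deterministic on class 1.*

*In particular, under (i), deterministic attacks attain $\mathsf{err}^*_\Omega(P)$ whenever $P^1,P^2\ll\lambda$.*

**Example 2.** In the $\ell_\infty$ plane, take a balanced problem with class 1 uniform on a horizontal segment. Let class 2 be the equal mixture of its translates by $(\varepsilon,\varepsilon)$ and $(\varepsilon,-\varepsilon)$. Proposition 3 gives $\mathsf{det}_\Omega=\mathsf{err}^*_\Omega=1/2$. The proof of Theorem 4 shows that no deterministic pair attains this value. At every smaller budget the error is $0$. So this equality follows neither from the existence of transport maps nor from continuity in the budget.

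## 5 Concluding remarks

For regular attack models, the assertion that densities make attack randomization unnecessary has exactly two obstructions: pins, and clusters of atoms whose neighbours cannot be gathered at one point. Our criteria concern all problems dominated by a reference measure. An individual problem may satisfy the equality even when the criterion fails. We have characterized attainment only for $\ell_1$ and $\ell_\infty$ attacks.

## Appendix A. Recap of main results and tools

The sufficiency parts of Theorems 1–3 rest on Section B.1. There we show that, without pins, nearly all matchable mass can be carried by plans with non-atomic conditional laws, and we round those plans. The necessity parts are explicit constructions. Theorem 4 has an independent proof.

We use two selection theorems (Kechris, 1995, §18). By the Jankov–von Neumann theorem, a Borel relation has a universally measurable selection on its domain. By Lusin's theorem, that selection is continuous on compact sets of nearly full measure. By the Lusin–Novikov theorem, a Borel set with countable sections is a countable union of Borel graphs.

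## Appendix B. Proofs

### B.1 Relations without pins

Fix a closed relation $S$ on a Polish space and measures $\mu,\nu$. Write $\Pi_\le=\Pi_\le(\mu,\nu)$.

Call a measure on $\mathcal X^2$ *spread* if it vanishes on every Borel set $G$ whose sections $G^{-1}(y)$ are all countable. Sums of spread measures are spread, and so are measures absolutely continuous with respect to a spread measure.

For any $\sigma$, let $\sigma^y$ be a Borel version of the conditional law of $x$ given $y$. Put

$$G_\sigma=\{(x,y):\sigma^y(\{x\})>0\}.$$

This set is Borel with countable sections, and the restriction of $\sigma$ to its complement is spread. Thus $\sigma$ is spread if and only if almost every $\sigma^y$ is non-atomic.

**Lemma 2.** *Suppose $(S,\mu,\nu)$ has no pin. Let $E,F$ be compact, and suppose $S_0=S\cap(E\times F)$ has $m(S_0)>0$. Then some nonzero spread element of $\Pi_\le$ is concentrated on $S_0$.*

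*Proof.* Assume not. Let $\mathcal K$ be the set of elements of $\Pi_\le$ concentrated on $S_0$. It is convex, weakly compact and weakly metrizable. By assumption, each $\sigma\in\mathcal K$ is concentrated on $G_\sigma$.

**Step 1: $\mathcal K$ is separable for $\|\cdot\|_{\rm v}$.** Otherwise there are $\delta>0$ and an uncountable $T\subseteq\mathcal K$ with pairwise distances greater than $\delta$. After deleting countably many points, we may assume that $T$ has no weakly isolated point.

The norm is weakly lower semicontinuous, so the condition $\|\sigma-\tau\|_{\rm v}>\delta$ is weakly open. Hence every weakly open set meeting $T$ contains the closures of two arbitrarily small weakly open sets, both meeting $T$, such that each element of one is at norm distance greater than $\delta$ from each element of the other. Iterating gives a weakly continuous map $\omega\mapsto\sigma_\omega$ from $\{0,1\}^{\mathbb N}$ to $\mathcal K$, with $\|\sigma_\omega-\sigma_{\omega'}\|_{\rm v}>\delta$ for $\omega\neq\omega'$.

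Let $\bar\sigma\in\mathcal K$ be the average of $\sigma_\omega$ under fair coin tossing. It is concentrated on $G_{\bar\sigma}$. So $\sigma_\omega$ is concentrated on $G_{\bar\sigma}$ for almost every $\omega$, and hence for uncountably many $\omega$.

Write $G_{\bar\sigma}$ as a union of Borel graphs $\{(s_n(y),y):y\in Y_n\}$. Every element of $\Pi_\le$ concentrated on it is absolutely continuous with respect to

$$\xi=\sum_n2^{-n}(s_n,\mathrm{id})_\#(\nu|_{Y_n}).$$

We have found an uncountable separated subset of the separable space $L^1(\xi)$, a contradiction.

**Step 2: extracting a pin.** Take a norm-dense sequence $(\tau_n)_{n\ge1}$ in $\mathcal K$, and put $\sigma=\sum_n2^{-n}\tau_n\in\mathcal K$. Every element of $\mathcal K$ is absolutely continuous with respect to $\sigma$. Therefore $\sigma\ne0$ and $m(S_0\setminus G_\sigma)=0$.

By (3), there are null sets $A,B$ with $S_0\setminus G_\sigma\subseteq(A\times\mathcal X)\cup(\mathcal X\times B)$. Choose compact $E'\subseteq E\setminus A$ and $F'\subseteq F\setminus B$ with $\sigma(E'\times F')>0$.

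For $y\in F'$, the compact set $S^{-1}(y)\cap E'$ consists of atoms of $\sigma^y$. It is thus countable, and has an isolated point if it is nonempty. It is nonempty for a set of $y$ of positive $\sigma_2$-measure.

Consider the countably many closed balls with rational radii and centres in a fixed countable dense set. For one of them, say $V$, the set

$$F''=\{y\in F':S^{-1}(y)\cap E'\cap V\text{ is a singleton}\}$$

has positive $\sigma_2$-measure. This set is Borel: having a nonempty section, and having a section of diameter at least $1/n$, are closed conditions on $y$.

Take a compact $F^*\subseteq F''$ with $\sigma_2(F^*)>0$. For $y\in F^*$, the unique point of the section is an atom of $\sigma^y$. Hence $\sigma$ charges $S\cap((E'\cap V)\times F^*)$. So $(E'\cap V,F^*)$ is a pin, a contradiction. ∎

**Lemma 3.** *Suppose $(S,\mu,\nu)$ has no pin, and let $S_0=S\cap(E\times F)$ with $E,F$ compact. Then $m(S_0)$ is the supremum of $|\sigma|$ over spread $\sigma\in\Pi_\le$ concentrated on $S_0$.*

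*Proof.* Consider the spread measures on $S_0$ with $\sigma_1\ll\mu$ and $\sigma_2\ll\nu$. Their pairs of marginal densities form a convex cone $\mathcal C\subseteq L^1(\mu)\times L^1(\nu)$. Let $\gamma\in\Pi_\le$ be concentrated on $S_0$. We claim that its pair of densities lies in the closure of $\mathcal C$.

If not, the Hahn–Banach theorem gives bounded Borel $f,g$ such that $f(x)+g(y)$ has positive integral against $\gamma$ and nonpositive integral against each of these spread measures. For some rational $t$, the measure $\gamma$ charges $\{f>t\}\times\{g>-t\}$. It therefore charges a compact subrectangle contained in $E\times F$. Lemma 2 gives a nonzero spread element of $\Pi_\le$ on the part of $S$ in that subrectangle. Since $f(x)+g(y)>0$ there, this is a contradiction.

So for each $\eta>0$ there is a spread $\sigma$ on $S_0$ whose marginal densities $p,q$ are each within $\eta$, in $L^1$, of those of $\gamma$. Multiply $\sigma$ by $\min\{1,1/p(x),1/q(y)\}$. The result is a spread element of $\Pi_\le$ of mass at least

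$$|\sigma|-\int(p-1)_+\,d\mu-\int(q-1)_+\,d\nu\ \ge\ |\gamma|-3\eta.$$

Taking the supremum over $\gamma$ finishes the proof. ∎

A *block system* is a finite family of compact rectangles $E_j\times F_j$ in which the $E_j$ are pairwise disjoint and the $F_j$ are pairwise disjoint. The set function $m$ is additive over such a family, because partial couplings on different blocks can be summed.

**Lemma 4.** *In the setting of Lemma 3, for every $\eta>0$ there is a block system inside $E\times F$ with $\operatorname{diam}F_j\le\eta$ and*

$$\sum_j m(S\cap(E_j\times F_j))>m(S_0)-\eta.$$

*Proof.* By Lemma 3, take a spread $\sigma\in\Pi_\le$ on $S_0$ with $|\sigma|>m(S_0)-\eta/2$. Partition $F$ into finitely many Borel sets $F_j$ of diameter at most $\eta$, and let $j(y)$ be the index of the set containing $y$.

Let $p_j$ be the $\mu$-density of the first marginal of $\sigma|_{E\times F_j}$. Choose nonnegative Borel versions with $\sum_jp_j\le1$ everywhere. We have $p_{j(y)}(x)>0$ for $\sigma$-almost every $(x,y)$. So for some $c>0$, the restriction $\tau$ of $\sigma$ to $\{p_{j(y)}(x)\ge c\}$ still has mass greater than $m(S_0)-\eta/2$.

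Partition $E$ into finitely many Borel cells of diameter at most $\rho$. Give the cells independent uniform variables on $[0,1)$, and let $\Theta(x)$ be the variable of the cell containing $x$. Define disjoint random sets, and a weight on $\{p_{j(y)}(x)\ge c\}$, by

$$E_j=\Big\{x\in E:\sum_{i<j}p_i(x)\le\Theta(x)<\sum_{i\le j}p_i(x)\Big\},\qquad W(x,y)=\frac{\mathbf 1\{x\in E_{j(y)}\}}{p_{j(y)}(x)}.$$

Then $0\le W\le1/c$ and $\mathbb EW(x,y)=1$. For every outcome, the first marginal of $W\tau$ is at most $\sum_j\mu|_{E_j}\le\mu$. Its second marginal is $w\tau_2$, where $w(y)=\int W(x,y)\,d\tau^y(x)$.

Weights in different cells are independent. Hence, for $\tau_2$-almost every $y$,

$$\mathbb E\,(w(y)-1)^2\le c^{-2}\,(\tau^y\otimes\tau^y)\{(x,x'):d(x,x')\le\rho\}.$$

The right side tends to $0$ with $\rho$, since $\tau^y$ is non-atomic. By dominated convergence, there are a $\rho$ and an outcome for which $\int|w-1|\,d\tau_2<\eta/2$.

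For this outcome, $\min\{1,1/w(y)\}\,W\tau$ belongs to $\Pi_\le$ and is concentrated on $S\cap\bigcup_j(E_j\times F_j)$. Its mass is $\int\min\{w,1\}\,d\tau_2>m(S_0)-\eta$. Replace the $E_j$ and $F_j$ by compact subsets large enough to preserve this strict inequality. ∎

**Lemma 5.** *Suppose $(S,\mu,\nu)$ has no pin. For every $\delta>0$ there is a compact $K\subseteq S$ with $m(K)\ge m(S)-\delta$ that is the graph of a continuous map on a compact set. If $(S^{-1},\nu,\mu)$ also has no pin, the map can be chosen injective.*

*Proof.* Start with one compact rectangle satisfying $m(S\cap(E\times F))>m(S)-\delta/2$. At stage $n\ge1$, apply Lemma 4 to every current block. In the two-sided case, then apply its transposed version to every resulting block. Choose the tolerances to be at most $1/n$, with sum at most $2^{-n-1}\delta$ at stage $n$.

Let $K_n$ be the part of $S$ covered by the blocks after stage $n$. These compact sets decrease, and $m(K_n)\ge m(S)-\delta$ by additivity. By (2), the same bound holds for $K=\bigcap_nK_n$.

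If $(x,y),(x,y')\in K$, the two pairs lie in the same block at every stage, so $y=y'$. Thus $K$ is a graph, and the map is continuous because $K$ is compact. In the two-sided case, the symmetric argument gives injectivity. ∎

### B.2 Proof of Theorem 1

**Step 1: (a) and (b) are sufficient.** Let $P^1,P^2\ll\lambda$, put $M=m_{P^1,P^2}(R)$, and fix $\delta>0$. Choose a finite set $A_0$ of atoms of $\lambda$ such that the other atoms have $(P^1+P^2)$-mass less than $\delta$.

We replace each point of $A_0$ by an interval. Let $\hat{\mathcal X}=\mathcal X\sqcup(A_0\times[0,1])$, with natural projection $\pi$ onto $\mathcal X$. Put

$$\hat P^k=P^k_c+P^k|_{A_0}\otimes\mathrm{Leb},\qquad \hat R=(\pi\times\pi)^{-1}(R),$$

where $P^k_c$ is the non-atomic part of $P^k$. The measures $\hat P^k$ are non-atomic and satisfy $\pi_\#\hat P^k\le P^k$. Discarding the other atoms and lifting plans with independent uniform coordinates gives $m_{\hat P^1,\hat P^2}(\hat R)\ge M-\delta$.

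The triple $(\hat R,\hat P^1,\hat P^2)$ has no pin. Suppose $(E,F)$ were one. By subadditivity, we may assume that each of $E,F$ lies in $\mathcal X$ or in a single interval. If both lie in $\mathcal X$, this contradicts (a). Otherwise, note that all points of an interval have the same neighbours. The uniqueness condition then forces the first projection of $\hat R\cap(E\times F)$ to have at most one point. That projection is null, again a contradiction. The same argument applies with the classes exchanged.

By Lemma 5, some $\sigma\in\Pi_\le(\hat P^1,\hat P^2)$ of mass at least $M-2\delta$ is concentrated on the compact graph $K\subseteq\hat R$ of an injection.

Let $A_1,\dots,A_l$ be the connected components of $A_0$ for $R$. By (b), choose points $z_i$ such that

$$A_i\subseteq\Omega^{-1}(z_i),\qquad\sum_i(P^1+P^2)\big(R(A_i)\setminus\Omega^{-1}(z_i)\big)<\delta.$$

The inclusion can be arranged because $A_i\subseteq R(A_i)$ and each point of $A_i$ has positive $\lambda$-mass.

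Define a meeting point $\zeta$ on $K$. If either coordinate lies in $A_i\times[0,1]$, put $\zeta=z_i$. This is consistent, since conflicting points of $A_0$ lie in the same component. On $K\cap\mathcal X^2$, select $\zeta(x,y)\in\Omega(x)\cap\Omega(y)$ measurably. Outside a set of $\sigma$-mass less than $\delta$,

$$\zeta(x,y)\in\Omega(\pi x)\cap\Omega(\pi y). \tag{4}$$

Choose a compact $K'\subseteq K$ with $\sigma(K')\ge M-4\delta$ on which (4) holds and $\zeta$ is continuous. We may also require that neither coordinate lies in the null set $A_0\subseteq\mathcal X$.

Put $a_1=z_i$ on $A_i$. Put $a_1(x)=\zeta(x,y)$ when $x\in\mathcal X$ and $(x,y)\in K'$. Elsewhere put $a_1(x)=x$. Define $a_2$ in the same way using the second coordinate. These are Borel attacks, because both projections are injective on the compact set $K'$.

On $K'$ we have $a_1(\pi x)=a_2(\pi y)=\zeta(x,y)$. So both outputs are at least $\zeta_\#(\sigma|_{K'})$, and $\mathsf{det}_\Omega(P)\ge M-4\delta$. Let $\delta\to0$ and apply Proposition 1.

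When $P^1$ and $P^2$ are non-atomic, we may take $A_0=\emptyset$. The argument then uses only that neither $(R,P^1,P^2)$ nor $(R,P^2,P^1)$ has a pin.

**Step 2: (a) is necessary.** Apply the following lemma with $\mu=\nu=\lambda_c$.

**Lemma 6.** *Let $\Omega$ be regular and $\mu$ non-atomic. If $(R,\mu,\nu)$ has a pin, there is a balanced problem with $P^1\ll\mu$, $P^2\ll\mu+\nu$, $\mathsf{err}^*_\Omega(P)=1/2$ and $\mathsf{det}_\Omega(P)\le3/8$.*

*Proof.* Let $(E,F)$ be a pin, and take a nonzero $\sigma\in\Pi_\le(\mu,\nu)$ on $R\cap(E\times F)$. By regularity, there is an open $V$ with $\sigma_1(V)>0$ and $V\times V\subseteq R$. Since $\sigma_1$ is non-atomic, $E\cap V$ contains disjoint compact sets $E_0,E_1$ of positive $\sigma_1$-measure.

Normalize $\sigma|_{E_0\times F}$ to a probability $\gamma$, with marginals $\alpha$ and $\beta$. Normalize $\mu|_{E_1}$ to a probability $\kappa$. Put

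$$P^1=\tfrac12\alpha,\qquad P^2=\tfrac14(\beta+\kappa).$$

The measure $\frac14(\gamma+\alpha\otimes\kappa)$ couples $P^1$ and $P^2$ on $R$. Hence $\mathsf{err}^*_\Omega(P)=1/2$.

The measure $\beta$ is concentrated on the compact set $F_0=F\cap R(E_0)$. Each $y\in F_0$ conflicts with exactly one point $s(y)$ of $E$, and $s(y)\in E_0$. The map $s$ has compact graph, so it is continuous, and $s_\#\beta=\alpha$. No point of $F_0$ conflicts with a point of $E_1$. Thus the closed set $Z=\Omega(F_0)$ is disjoint from $\Omega(E_1)$.

Let $a_1,a_2$ be deterministic attacks with outputs $Q^1,Q^2$. Put $T=E_0\cap a_1^{-1}(Z)$ and $t=\alpha(T)$. Then $Q^1(Z^c)=(1-t)/2$ and $Q^2(Z^c)=1/4$.

The measure $Q^1|_Z$ is concentrated on the analytic set $a_1(T)\subseteq Z$. No point of $E_1$ can be moved into this set. If $y\in F_0$ and $a_2(y)=a_1(x)$ with $x\in T$, then $x$ and $y$ conflict, so $s(y)=x\in T$. Hence $Q^2(a_1(T))\le\beta(s^{-1}(T))/4=t/4$. Altogether,

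$$|Q^1\wedge Q^2|\le\frac t4+\min\Big\{\frac{1-t}2,\frac14\Big\}\le\frac38,$$

as required. ∎

**Step 3: (b) is necessary.** Both $\mathsf{det}_\Omega$ and $\mathsf{err}^*_\Omega$ scale linearly, so we need not normalize the total mass.

Let $A$ be a cluster. Give the ordered pairs $(x,y)\in R\cap A^2$ positive weights $w_{xy}$ that are linearly independent over $\mathbb Q$. Let $\alpha,\beta$ be the marginals of this measure. For $I,J\subseteq A$,

$$\alpha(I)-\beta(J)=\sum_{(x,y)\in R\cap A^2}w_{xy}\big(\mathbf 1_I(x)-\mathbf 1_J(y)\big).$$

This vanishes only if every coefficient vanishes. The diagonal pairs then give $I=J$, and connectedness gives $I=J\in\{\emptyset,A\}$. Let $g>0$ be the least value of $|\alpha(I)-\beta(J)|$ over all other pairs $(I,J)$.

Let $H=R(A)\setminus A$, and choose a Borel map $s:H\to A$ with $(s(y),y)\in R$. Let $\theta=c\lambda|_H$, where $c>0$ is small enough that $|\theta|\le g/4$. The measures

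$$P^1=\alpha+s_\#\theta,\qquad P^2=\beta+\theta$$

are dominated by $\lambda$, have equal mass, and admit a coupling on $R$. If $\mathsf{det}_\Omega(P)=\mathsf{err}^*_\Omega(P)$, then for every $0<\eta<g/2$ there are attacks with $\|a_{1\#}P^1-a_{2\#}P^2\|_{\rm v}<\eta$.

Pick $z\in a_1(A)$, and put $I=A\cap a_1^{-1}(z)\neq\emptyset$ and $J=A\cap a_2^{-1}(z)$. Comparing the masses of the two outputs at $z$ gives

$$\big|\alpha(I)-\beta(J)+\theta(s^{-1}(I))-\theta(a_2^{-1}(z))\big|<\eta.$$

Hence $|\alpha(I)-\beta(J)|<g$, which forces $I=J=A$. In particular $A\subseteq\Omega^{-1}(z)$. The same inequality now reads $\theta(H\setminus a_2^{-1}(z))<\eta$. Therefore $\lambda(R(A)\setminus\Omega^{-1}(z))<\eta/c$. Letting $\eta\to0$ proves (b) and completes the proof of Theorem 1. ∎

### B.3 Proof of Theorem 2

**(i) implies (ii).** Let $Q$ be the output of a randomized attack on $\mu\ll\lambda$. Then $m_{\mu,Q}(\Omega)=|\mu|$. If $(E,F)$ were a pin for $(\Omega,\mu,Q)$, the first projection of $\Omega\cap(E\times F)$ would be an exposed set of positive $\mu$-measure. So there is no pin.

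By Lemma 5, some $\sigma\in\Pi_\le(\mu,Q)$ with $|\sigma|>|\mu|-\delta/2$ is concentrated on a compact graph inside $\Omega$. Extend the corresponding map by the identity to an attack $a$. Then $\sigma_2=a_\#\sigma_1\le a_\#\mu\wedge Q$, so $\|a_\#\mu-Q\|_{\rm v}<\delta$.

**(ii) implies (i).** Let $E$ be exposed with $\lambda(E)>0$. The relation $\{(x,z):\Omega^{-1}(z)\cap E=\{x\}\}$ is Borel, by the argument used for $F''$ in Lemma 2. Measurable selection and Lusin's theorem give a compact $E'\subseteq E$ of positive measure and continuous maps $b,b'$ on $E'$ with

$$\Omega^{-1}(b(x))\cap E=\{x\},\qquad b'(x)\in\Omega(x)\setminus\{b(x)\}. \tag{5}$$

The map $b$ is injective, and $b(x)$ is the only point of $b(E')$ to which $x\in E'$ can be moved.

Let $\mu=\lambda|_{E'}$. The measure $Q=\frac12(b_\#\mu+b'_\#\mu)$ is the output of a randomized attack. On $b(E')$ it has density $1/2$ with respect to $b_\#\mu$. On the same set, the output of any deterministic attack $a$ equals $b_\#(\mu|_{\{a=b\}})$, whose density takes only the values $0$ and $1$. So $\|a_\#\mu-Q\|_{\rm v}\ge|\mu|/2$, and (ii) fails. ∎

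### B.4 Proof of Theorem 3

Let $t>0$, let $\mu$ be non-atomic, and let $(E,F)$ be a pin for $(D_t,\mu,\nu)$. Replace $E$ by the support of $\mu|_E$. The pair is still a pin, and $E$ now has no isolated point. If $d(x,y)<t$ for some $(x,y)\in E\times F$, then $y$ would be related to infinitely many points of $E$. Therefore

$$d(E,F)=t\quad\text{and}\quad m_{\mu,\nu}(D_t\cap(E\times F))>0. \tag{6}$$

In particular, $\mu$ charges $\{d(\cdot,F)=t\}$ and $\nu$ charges $\{d(\cdot,E)=t\}$.

**Part 1.** For Borel $E,F$, define the nondecreasing function $\varphi_{E,F}(t)=m_{\lambda,\lambda}(D_t\cap(E\times F))$. It satisfies

$$\sup_t|\varphi_{E,F}(t)-\varphi_{E',F'}(t)|\le\lambda(E\triangle E')+\lambda(F\triangle F').$$

Fix a countable family of Borel sets that is dense for the pseudometric $\lambda(\cdot\,\triangle\,\cdot)$. If equality fails at budget $\varepsilon$, Theorem 1 gives a pin for $(D_\varepsilon,\lambda,\lambda)$. By (6), some $\varphi_{E,F}$ jumps at $\varepsilon$. So does $\varphi_{E',F'}$ for some $E',F'$ in the countable family. Countably many monotone functions have only countably many jumps.

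**Part 2.** Both classes are non-atomic. By (6), a pin for $(D_\varepsilon,P^1,P^2)$ or for $(D_\varepsilon,P^2,P^1)$ would force $P^1$ to charge a parallel surface. So neither triple has a pin, and the last paragraph of Step 1 in Section B.2 gives the equality.

An exposed set of positive measure would give, through (5), a pin $(E',b(E'))$ for $(D_{\varepsilon/2},\lambda,b_\#(\lambda|_{E'}))$. This too is excluded by (6).

**Part 3.** Suppose $\lambda$ charges $\{d(\cdot,F)=2\varepsilon\}$. Choose a compact subset $E$ of positive measure on which a nearest-point selection $p:E\to F$ is continuous. Put $b(x)=(x+p(x))/2$. If $x,x'\in E$ and $\|x'-b(x)\|\le\varepsilon$, then

$$2\varepsilon\le\|x'-p(x)\|\le\|x'-b(x)\|+\|b(x)-p(x)\|\le2\varepsilon.$$

Strict convexity gives $x'-b(x)=b(x)-p(x)$, that is, $x'=x$. Hence $b$ is injective, $\nu=b_\#(\lambda|_E)$ is non-atomic, and $(E,b(E))$ is a pin for $(D_\varepsilon,\lambda,\nu)$. Lemma 6 gives $P^1\ll\lambda$ and a non-atomic $P^2$ for which equality fails. ∎

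### B.5 Proof of Theorem 4

Let $C$ be the closed $\ell_p$ ball of radius $r=\varepsilon/2$ about the origin.

**Step 1: an exchange property.** For distinct $v,w\in C$ there is $u\in U_p$ such that

$$\langle w-v,u\rangle>0,\qquad v+su\in C\ \text{ and }\ w-su\in C\ \text{ for all small }s>0. \tag{7}$$

Let $\chi_k$ be the sign of $w_k-v_k$, taken as $+1$ if the difference is zero. For $p=\infty$, take $u=\chi_ie_i$ for any $i$ with $v_i\ne w_i$.

For $p=1$, choose an index $i$ as follows. If $\|v\|_1=r$, choose it with $v_i(w_i-v_i)<0$. Such an index exists, since otherwise $\|w\|_1=\|v\|_1+\|w-v\|_1>r$. If $\|v\|_1<r$, choose any $i$ with $v_i\ne w_i$. Choose $j$ in the same way with $v$ and $w$ exchanged.

Let $J$ be a two-element set containing $i$ and $j$, and put $u=\sum_{k\in J}\chi_ke_k$. Then $\langle w-v,u\rangle=\sum_{k\in J}|w_k-v_k|>0$. If $\|v\|_1=r$, adding $su$ lowers $|v_i|$ by $s$ and raises one other absolute value by at most $s$. If $\|v\|_1<r$, then $v$ is an interior point. In both cases $v+su\in C$ for small $s$. The same argument applies to $w-su$.

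**Step 2: (i) implies (ii).** Let $Q$ be the output of a randomized attack on $\mu\ll\lambda$. Minimize, over couplings of $\mu$ and $Q$, the lower semicontinuous cost equal to $\|y-x\|_2^2$ on $\Omega$ and to $+\infty$ elsewhere. The minimum is finite and attained.

An optimal plan of finite cost for a Borel cost with values in $[0,\infty]$ is concentrated on a cyclically monotone set (Beiglböck et al., 2009, Theorem 1). So our plan is concentrated on a $\sigma$-compact $\Gamma\subseteq\Omega$ in which exchanging the targets of two pairs never lowers their total cost.

For $u\in U_p$, $n\ge1$ and $q\in\mathbb Q$, let $B_{u,n,q}$ be the set of $x$ for which there are $(x,x+v),(x,x+w)\in\Gamma$ with

$$v+\tfrac un\in C,\qquad w-\tfrac un\in C,\qquad\langle v,u\rangle+\tfrac1n\le q\le\langle w,u\rangle-\tfrac1n.$$

These sets are $\sigma$-compact. By (7), they cover every $x$ that has two targets in $\Gamma$.

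Suppose $x$ and $x'=x+su$ both lie in $B_{u,n,q}$, with $0<s<1/n$ and with witnesses $(v,w)$ and $(v',w')$. Exchange the targets of $(x,x+w)$ and $(x',x'+v')$. The new displacements are $v'+su$ and $w-su$, and both lie in $C$ by convexity. Since $\|u\|_2^2\le2$, the cost changes by

$$2s\langle v'-w,u\rangle+2s^2\|u\|_2^2\le-\frac{4s}n+4s^2<0.$$

This is impossible. By Lemma 1, every $B_{u,n,q}$ is null. So over a Borel set of full $\mu$-measure, $\Gamma$ is the graph of a Borel map. Extending it by the identity gives an attack with output $Q$.

**Step 3: (ii) implies (iii).** By Proposition 1, an optimal pair of randomized attacks exists. Apply (ii) to class 1. Applying it to both classes gives the last assertion of the theorem.

**Step 4: (iii) implies (i).** Suppose a compact $E$ with $\lambda(E)>0$ meets each line parallel to some $u\in U_p$ at most once. Let $[v,w]$ be an edge of $C$ parallel to $u$. It is the set of maximizers on $C$ of a linear functional $\phi$.

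Let $X'$ have law $\lambda|_E/\lambda(E)$, and let $V$ be independent of $X'$ and uniform on $\{v,w\}$. Consider the balanced problem whose class-conditional laws are those of $X'$ and $X'+2V$. It has $\mathsf{ran}_\Omega=1/2$.

By (iii), there are two attacks with equal outputs, the first being a map $a$. Gluing them along their common output gives random variables $X_1,X_2$ with the two class-conditional laws such that $Z=a(X_1)$ satisfies $Z-X_1\in C$ and $X_2-Z\in C$. The sets $E+2v$ and $E+2w$ are disjoint. So we may write $X_2=X'+2V$, with $(X',V)$ distributed as above.

Now $\mathbb E\,\phi(X_2-X_1)=2\max_C\phi$. Hence both $Z-X_1$ and $X_2-Z$ lie in $[v,w]$ almost surely. It follows that $X'-X_1$ is parallel to $u$. Both points lie in $E$, so $X'=X_1$.

The two increments therefore sum to $2V$. Since $V$ is an endpoint of the edge, both equal $V$. Thus $V=a(X')-X'$ is a function of $X'$. This is impossible, because $V$ is nonconstant and independent of $X'$. ∎
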